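\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\ceiling}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\len}{\mathit{len}}
\newcommand{\vol}{\mathit{vol}}
\newcommand{\sbf}{\mathit{sbf}}
\newcommand{\des}{\mathit{des}}
\newcommand{\anc}{\mathit{anc}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Exact Discrete-Time Response-Time Analysis and Optimization for Probabilistic Conditional DAG Tasks on a Fixed Number of Reservations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel real-time tasks are often isolated by reservation servers, and their response times are bounded by formulas in the volume and the path lengths of a DAG. On $m$ servers, even the multi-path bound can exceed the true worst case by a factor arbitrarily close to $2m/(m+1)$.
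In this paper, we replace the response-time bound of Ueter, G\"unzel, and Chen by the exact worst case over all permitted supplies and all work-conserving schedules with preemption and migration. In discrete time and for every fixed $m$, we compute it in pseudo-polynomial time for arbitrary DAGs, with or without early completion. If the DAG instances of a task are listed explicitly, independent, and unknown until they are served, the same holds for the worst-case probability of $k$ consecutive deadline misses and for the smallest sufficient budget.
In continuous time with early completion, we obtain a safe bound within a factor $1+\varepsilon$ of the worst case under a budget reduced by a factor $1-\varepsilon$. On a fixed number of dedicated processors, this is a fully polynomial approximation scheme. If $m$ is part of the input, the exact problem is NP-hard and W[2]-hard.
\end{abstract}

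\section{Introduction}
\label{sec:introduction}

The timing of a real-time application has to be verified before the application is deployed, and any pessimism in this verification is paid for with processor capacity. Parallel applications are commonly modeled as directed acyclic graphs (DAGs) of subjobs. When the control flow depends on the input, each job is drawn at random from several such DAGs, and the designer asks how likely it is that several jobs in a row are late.

Ueter, G\"unzel, and Chen~\cite{ueter21} analyze such tasks on $m$ parallel reservation servers. Their Theorem~1 bounds the response time of a DAG job $G$ with backlog $b$ by
\begin{equation}
\label{eq:old-general}
\min\{t>0 \mid \sbf(t)\geq V_G(b)\},
\end{equation}
where $\sbf$ is the supply bound function and $V_G(b):=\vol(G)+(m-1)\len(G)+b$. For servers with budget $E$ and period $P$, their Theorem~2 evaluates this to
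\begin{equation}
\label{eq:old-periodic}
R_G(b)=\left(\ceiling{\frac{V_G(b)}{mE}}+1\right)(P-E)+\frac{V_G(b)}{m}.
\end{equation}
For relative deadline $D$ and tardiness bound $\rho$, they conclude that $k$ consecutive deadline misses have probability at most
\begin{equation}
\label{eq:old-probability}
\mathbb{P}(R_G(0)>D)\cdot\mathbb{P}(R_G(\rho m)>D)^{k-1}.
\end{equation}

Later analyses use several paths of the DAG instead of one~\cite{he22,ppp,he23}. They are tighter, but they can still be off by a factor close to two, as Section~\ref{sec:comparison} shows. We therefore ask for the best possible bound, that is, the largest response time that can actually occur. This is a maximum over the behavior of the servers, the decisions of the dispatcher, and the actual execution times. A direct search has to remember which subjobs are finished, which takes exponentially many states even for fixed $m$.

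\noindent\textbf{Contributions}:
All worst cases below range over the work-conserving schedules with preemption and migration.
\begin{itemize}
\item In discrete time, we compute the exact worst-case response time of an arbitrary DAG job on $m$ periodic reservations in time $(\vol(G)+1)^{O(m)}P^{O(1)}$. We also compute the exact worst case under the supply guarantee that is used in~\eqref{eq:old-general}. Subjobs may either run for their full execution times or complete early (Theorem~\ref{thm:exact}).
\item In continuous time with early completion, we compute a safe bound that is at most $1+\varepsilon$ times the worst case for budget $(1-\varepsilon)E$. For fixed $m$, the time is polynomial in the input size, $1/\varepsilon$, and the ratios between $P$, $E$, and $\vol(G)$. On dedicated processors, neither the budget reduction nor the ratios are needed (Theorem~\ref{thm:continuous}).
\item The exact problem is NP-hard if $m$ is part of the input, and $m$ cannot be removed from the exponent unless $\mathrm{FPT}=\mathrm{W}[2]$ (Theorem~\ref{thm:hardness}).
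\item In discrete time, for explicitly listed independent instances that are unknown until they are served, we replace~\eqref{eq:old-probability} by the exact worst-case probability (Theorem~\ref{thm:probability}). This gives an exact stability test and the smallest sufficient budget, all in pseudo-polynomial time for fixed $m$.
\end{itemize}

To our knowledge, no exact pseudo-polynomial analysis and no approximation scheme for this worst case on general DAGs has been given before, even for a fixed number of dedicated processors. The constant in our exponent is large, and we do not claim that the algorithms are practical as stated. For a particular dispatcher, such as a fixed priority list, our values are safe but need not be attained.

\section{Related Work}
\label{sec:related-work}

Graham~\cite{graham} bounded the length of any work-conserving schedule on $m$ dedicated processors by $\len(G)+(\vol(G)-\len(G))/m$. Reservation-based federated scheduling~\cite{ueter18} and the analysis in~\cite{ueter21} carry his argument over to servers. He et al.~\cite{he22} improved the bound by using several long paths. Ueter et al.~\cite{ppp} obtained bounds of this kind, also for reservations, by giving the subjobs two priority levels. The strongest bound in this line for arbitrary work-conserving schedules on dedicated processors that we know of is the multi-path bound of He, Guan, Zhao, and Lv~\cite{he23},
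\begin{equation}
\label{eq:multipath}
\min_{0\leq j<m}\left\{\len(G)+\frac{\vol(G)-\omega_{j+1}}{m-j}\right\},
\end{equation}
where $\omega_j$ is the largest volume of a union of $j$ chains. Sun et al.~\cite{sun} compute exact worst-case response times under list scheduling on dedicated processors with an SMT solver, which gives no polynomial guarantee. The additional complexity caused by conditional branches is studied by Marchetti-Spaccamela et al.~\cite{marchetti}. As in~\cite{ueter21}, we enumerate the instances of a conditional DAG.

Our main tool comes from makespan \emph{minimization} for unit jobs with precedence constraints. This problem is NP-hard~\cite{ullman} and W[2]-hard in the number of machines~\cite{bf}. Dolev and Warmuth~\cite{dw} and Nederlof et al.~\cite{nsw} cut a schedule at slots whose descendants determine the remaining jobs, and we use the same idea at slots with an idle server. A 2026 preprint by OpenAI~\cite{openai} solves the three-machine case in polynomial time, and Jansen~\cite{jansen} solves it for every fixed number of machines. The method of~\cite{openai} rearranges a schedule into intervals whose job sets have descriptions of bounded size, and it keeps the descriptions bounded through conditions at the interval boundaries. Section~\ref{sec:layerings} adapts this method, and we claim no new result on makespan minimization. We prove the required form in full, because our analysis must preserve the number of subjobs in every slot and must search over all supplies at once.

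For sequential tasks, deadline-miss probabilities under reservations have been derived from Markov chains, e.g., by Palopoli et al.~\cite{palopoli} and, with the dismissal of late jobs, by Chen et al.~\cite{chen24}. In our setting, the supply and the dispatcher are adversarial, so the chain becomes a decision process. Evaluating this process is standard. The difficulty is to compute its transitions.

\section{Task and Problem Model}
\label{sec:model}

A DAG job $G$ consists of a set $V$ of $n$ subjobs, execution times $C(v)>0$, and a transitive precedence relation $\prec$. Its volume $\vol(G)$ is the total execution time, and its length $\len(G)$ is the largest execution time of a chain.

In any partial order, $\des(Z)$ denotes the set of all $y$ with $z\prec y$ for some $z\in Z$, and $\des[Z]:=Z\cup\des(Z)$. The ancestor sets $\anc(Z)$ and $\anc[Z]$ are defined symmetrically. An \emph{upset} is closed under taking descendants, and a \emph{downset} is closed under taking ancestors.

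\subsection{Schedules}

\begin{definition}[Schedule]
\label{def:schedule}
A schedule of $G$ is a sequence of \emph{pieces} $(\ell_i,\sigma_i,Z_i)$, $i=1,\dots,p$. Piece $i$ lasts $\ell_i>0$ time units, during which $\sigma_i\in\{0,\dots,m\}$ servers are available to the job and the subjobs in $Z_i\subseteq V$ run. We require:
\begin{itemize}
\item[(S1)] If $u\prec v$, $u\in Z_i$, and $v\in Z_j$, then $i<j$.
\item[(S2)] $|Z_i|\leq\sigma_i$, and if $|Z_i|<\sigma_i$, then $Z_j\subseteq\des[Z_i]$ for all $j>i$.
\item[(S3)] $Z_p\neq\emptyset$, and $e(v):=\sum_{i:v\in Z_i}\ell_i\leq C(v)$ for all $v$.
\end{itemize}
The response time of the schedule is $\sum_i\ell_i$.
\hfill\IEEEQED
\end{definition}

A subjob is \emph{ready} if it is unfinished and all its ancestors are finished. A subjob with $e(v)=0$ finishes as soon as its ancestors have. Every subjob that runs in piece $i$ or later is ready in piece $i$ or descends from a ready subjob, and no ready subjob descends from another. Hence (S2) says precisely that a server idles only if all ready subjobs run. This work conservation is the property of list scheduling on which~\cite{ueter21} relies. By (S2) and (S3), $\sigma_i>0$ implies $Z_i\neq\emptyset$.

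Definition~\ref{def:schedule} describes the \emph{early-completion model}. In the \emph{full-execution model}, we also require $e(v)=C(v)$ for all $v$. In \emph{discrete time}, all time parameters and all event times are integers, and the pieces are \emph{slots} of length one.

\subsection{Reservations}

The reservation system of~\cite{ueter21} has $m$ servers, each of which guarantees $E$ units of service between two consecutive replenishments. The replenishments are $P$ time units apart, where $0<E\leq P$. Only the number of available servers matters to the job, so we use the following description.

\begin{definition}[Admissible Schedule]
A piece loses service at rate $m-\sigma_i$. A schedule is \emph{admissible} if, for some phase of the replenishments, its loss within each period is at most $m(P-E)$. We write $R^*(G,E)$ for the supremum of the response times of admissible schedules of $G$.
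\hfill\IEEEQED
\end{definition}

Servers that keep their guarantee produce such a supply. Conversely, given such a supply, make all servers available outside the schedule and deal the service of each period to the servers in cyclic order. In continuous time, first cut each piece of the period into $m$ equal parts. Then every server provides at least $E$. The case $E=P$ describes $m$ dedicated processors.

We recall the argument of~\cite{graham,ueter21} that underlies~\eqref{eq:old-general} and gives $R^*(G,E)\leq R_G(0)$.

\begin{lemma}
\label{lem:horizon}
Every schedule satisfies $\sum_i\ell_i\sigma_i\leq V_G(0)$. An admissible schedule overlaps at most $\floor{\vol(G)/E}+2$ periods.
\end{lemma}

\begin{IEEEproof}
While a server idles, all ready subjobs run, so the longest chain of remaining work shrinks at rate one. This lasts at most $\len(G)$ time units, with at most $m-1$ idle servers, which proves the first claim. The second follows because $V_G(0)\leq m\cdot\vol(G)$ and every complete period supplies at least $mE$.
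\end{IEEEproof}

\begin{definition}[Supply Graph]
A \emph{supply graph} $Q$ is a directed graph with $|Q|$ nodes whose arcs carry labels in $\{0,\dots,m\}$. A discrete-time schedule \emph{leads from $q$ to $q'$} if $\sigma_1,\dots,\sigma_p$ are the labels of a walk from $q$ to $q'$.
\hfill\IEEEQED
\end{definition}

For integers $P\geq1$ and $\Lambda\geq0$, let $Q(P,\Lambda)$ have the nodes $(\varphi,\lambda)$ with $0\leq\varphi<P$ and $0\leq\lambda\leq\min\{\Lambda,m\varphi\}$. They record the elapsed time and the loss in the current period. An arc with label $\sigma$ leaves $(\varphi,\lambda)$ if $\lambda+m-\sigma\leq\Lambda$. It ends in $(\varphi+1,\lambda+m-\sigma)$ if $\varphi+1<P$, and in $(0,0)$ otherwise. This graph is strongly connected. For $\Lambda=m(P-E)$, its walks are exactly the admissible supplies.

\subsection{Deadline Misses}
\label{sec:misses}

A probabilistic conditional DAG task is given by a list of $g$ DAG instances $G$ with probabilities $p_G>0$, a minimum inter-arrival time $T$, a relative deadline $0<D\leq T$, and a tardiness bound $\rho>0$. The instances of different jobs are independent.

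Jobs are served one at a time in FIFO order. A job \emph{starts} when it has been released and its predecessor has left. It \emph{leaves} when it completes, or it is aborted $D+\rho$ time units after its release. It \emph{misses} its deadline if it leaves more than $D$ time units after its release. Since $D\leq T$, the \emph{delay} from release to start is at most $\rho$.

\begin{definition}[Consecutive Deadline Misses]
A \emph{policy} chooses the release times, an admissible supply with any initial state, and the schedules. It may use the entire past and learns the instance of a job when that job starts, but not earlier. We write $\phi^*(k)$ for the supremum, over all policies and all $j$, of the probability that jobs $j,\dots,j+k-1$ miss their deadlines, given that job $j$ is the first job or that job $j-1$ meets its deadline.
\hfill\IEEEQED
\end{definition}

\section{Scheduling Problem}
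\label{sec:scheduling}

By (S2), a slot with an idle server reveals which work can remain, namely the running subjobs and their descendants. The difficulty lies in the stretches between such slots, where the dispatcher is free to choose. We analyze these stretches first and then join them.

\subsection{Stretches Without Idle Servers}
\label{sec:layerings}

In this subsection, $X$ is a partial order with $N$ elements. We fix a bijection $\rk:X\to\{1,\dots,N\}$ with $\rk(x)<\rk(y)$ whenever $x\prec y$. We write $X_{\leq h}$ for the set of elements of rank at most $h$ and $X_{>h}$ for its complement.

\begin{definition}[Layering]
A \emph{layering} is a partition of $X$ into nonempty layers $Z_1,\dots,Z_L$ of size at most $m$ such that $x\prec y$ implies $\pos(x)<\pos(y)$, where $\pos(x)$ is the index of the layer of $x$. Its \emph{profile} is the word $|Z_1|,\dots,|Z_L|$. We put $Z_0=Z_{L+1}=\emptyset$ and
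\[
W(a,b):=\bigcup_{a<i<b}Z_i \qquad (0\leq a\leq b\leq L+1).
\]
The \emph{weight} of a layer is the sum of its ranks. A \emph{rearrangement} of $Y\subseteq X$ is a layering with the same profile in which all elements outside $Y$ keep their positions.
\hfill\IEEEQED
\end{definition}

\begin{lemma}[Exchange]
\label{lem:exchange}
Let $I$ be a downset, let $H$ be an upset, and let $a\leq r$ satisfy $H\cap W(a,r)\subseteq\anc(Z_r)$. Suppose that $I\setminus\des(Z_r)$ has an element after position $r$, and let $y$ be such an element of smallest position $p$. Then:
\begin{enumerate}
\item All ancestors of $y$ lie before position $r$.
\item If $H\cap W(a,p)\not\subseteq\anc(Z_p)$, then exchanging $y$ with a suitable $x\in H\cap W(a,p)$ gives a layering.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
An ancestor of $y$ lies in $I\setminus\des[Z_r]$ and before position $p$. It is not in $Z_r$, and by the choice of $y$ it is not after position $r$. This proves the first claim.

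For the second, choose $x\in(H\cap W(a,p))\setminus\anc(Z_p)$ of largest position. Every descendant of $x$ lies in $H\setminus\anc[Z_p]$ and after $x$, hence after position $p$. In particular $x\notin\anc(Z_r)$, so $\pos(x)\geq r$ by the hypothesis on $r$. Thus $y$ can move back to $\pos(x)$, and $x$ can move forward to $p$.
\end{IEEEproof}

\begin{definition}[Description Size]
The \emph{atoms} are the sets $\des(Z)$, $\des[Z]$, $\anc(Z)$, $\anc[Z]$ with $|Z|\leq m$, the sets $X_{\leq h}$, and the complements of all these sets. The \emph{description size} of a set is the least number of atom occurrences in an expression for it that uses unions and intersections. Let $\F$ be the family of sets of description size at most $17$.
\hfill\IEEEQED
\end{definition}

The family $\F$ contains $\emptyset$ and $X$, and it can be listed in time $(N+2)^{O(m)}$.

\begin{definition}[Derivation]
A \emph{split} of $W$ is an ordered partition $(W_1,Z,W_2)$ of $W$ in which $Z$ is an antichain with $1\leq|Z|\leq m$ and no element is an ancestor of an element in an earlier part. The pair of $\emptyset$ and the empty word is \emph{derivable}. If $(W_1,Z,W_2)$ is a split of $W\in\F$ and both $(W_1,w_1)$ and $(W_2,w_2)$ are derivable, then so is $(W,w)$, where $w$ is the concatenation of $w_1$, $|Z|$, and $w_2$.
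\hfill\IEEEQED
\end{definition}

We will show that the restriction to $\F$ loses no profile. For this purpose, we describe the two ends of an interval separately. A \emph{left guard} of $(a,b)$ is an upset that contains $W(a,b)$ and no element at a position $\leq a$. A \emph{right guard} is a downset that contains $W(a,b)$ and no element at a position $\geq b$. The intersection of a left and a right guard is $W(a,b)$.

Given a position $a$ and a downset $K$, define for $t\geq a$
\begin{align*}
u(t)&:=\max\{\rk(x)\mid x\in W(a,t)\setminus\anc(Z_t)\},\\
d(t)&:=\min\{\rk(y)\mid y\in K\setminus\des(Z_t),\ \pos(y)>t\},
\end{align*}
with $\max\emptyset=0$ and $\min\emptyset=N+1$. We call $t$ a \emph{separator} for $(a,K)$ if $u(t)<d(t)$. The position $a$ is always a separator.

\begin{definition}[Anchored Interval]
An interval $(a,b)$ with $a<b$ is \emph{right-anchored} if it has a left guard $U$ of description size at most $4$, and there is a downset $K\supseteq W(a,b)$ of description size at most $7$ such that
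\begin{itemize}
\item[(A1)] $b$ is a separator for $(a,K)$, and
\item[(A2)] no rearrangement of $W(a,b)\cup(Z_b\cap K)$ increases the weight of layer $b$.
\end{itemize}
It is \emph{left-anchored} if it becomes right-anchored when the partial order, the ranks, and the sequence of layers are reversed.
\hfill\IEEEQED
\end{definition}

If $K$ is a right guard, then (A1) and (A2) hold automatically, since $d(b)=N+1$ and $Z_b\cap K=\emptyset$. Hence an interval is anchored whenever it has a guard of description size at most $4$ on one side and at most $7$ on the other.

\begin{lemma}[Decomposition]
\label{lem:decomposition}
The pair $(X,w)$ is derivable if and only if $w$ is the profile of a layering of $X$.
\end{lemma}

\begin{IEEEproof}
The middle parts of the splits in a derivation form a layering with profile $w$. For the converse, call an interval $(a,b)$ of a layering \emph{good} if $W(a,b)$ together with the word $|Z_{a+1}|,\dots,|Z_{b-1}|$ is derivable. Rearranging $W(a,b)$ does not affect this property. The interval $(0,L+1)$ has the guard $X$ on both sides. It therefore suffices to prove that every anchored interval of every layering is good.

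We use induction on $b-a$, where the case $b-a=1$ is trivial. Reversal preserves $\F$ and goodness, so we may assume that $(a,b)$ is right-anchored by $U$ and $K$.

\emph{Step 1: Normalization.}
Rearrange $W(a,b)$ so that the weights of $Z_{b-1},Z_{b-2},\dots,Z_{a+1}$, in this order, are lexicographically largest. The interval remains right-anchored by $U$ and $K$. For every $t$ with $a<t\leq b$, we now have:
\begin{itemize}
\item[($*$)] No rearrangement of $W(a,t)\cup(Z_t\cap K)$ increases the weight of layer $t$.
\end{itemize}
For $t<b$ this follows from the lexicographic choice, and for $t=b$ it is (A2). In the following, separators are those for $(a,K)$ in $[a,b]$.

\emph{Step 2: Consecutive separators $s<t$ satisfy}
\begin{equation}
\label{eq:gap}
W(s,t)\subseteq\des(Z_s)\cup\anc(Z_t).
\end{equation}
Suppose that an element of $W(s,t)$ lies in neither set, and let $h$ be its rank. Then
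\[
u(s)<d(s)\leq h\leq u(t)<d(t).
\]
Let $r$ be the last position in $[s,t)$ with $u(r)<h$. We claim that $d(r)>h$.

Otherwise, Lemma~\ref{lem:exchange} applies with $I=K\cap X_{\leq h}$ and $H=X_{>h-1}$ and yields an element $y$ at a position $p>r$. If $p>t$, then $d(t)>h$ implies that $y$ has an ancestor in $Z_t$, contrary to the first part of that lemma. So $r<p\leq t$, and hence $u(p)\geq h$. By the second part, $y$ can be exchanged with some $x\in W(a,p)$ of rank at least $h$. Since $x\neq y$, we have $\rk(x)>\rk(y)$. This contradicts ($*$) at position $p$ and proves the claim.

Thus $u(r)<h<d(r)$, so $r$ is a separator. It differs from $s$ because $d(s)\leq h$. Then $s$ and $t$ are not consecutive, and this contradiction proves~\eqref{eq:gap}.

\emph{Step 3: Guards at separators.}
Put $U_a:=U$, and for every separator $t>a$ let
\begin{align*}
U_t&:=\big((U\cap X_{>u(t)})\setminus\anc[Z_t]\big)\cup\des(Z_t),\\
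K_t&:=\big((K\cap X_{\leq u(t)})\setminus\des[Z_t]\big)\cup\anc(Z_t).
\end{align*}
The set $U_t$ is an upset of description size at most $7$, and $K_t$ is a downset of description size at most $10$. Every element of $W(a,t)$ lies in $\anc(Z_t)$ or in $X_{\leq u(t)}$. Every element of $K$ after position $t$, and in particular every element of $W(t,b)$, lies in $\des(Z_t)$ or in $X_{>u(t)}$. These two facts show that $K_t$ is a right guard of $(a,t)$ and, for $t<b$, that $U_t$ is a left guard of $(t,b)$.

Consequently, $W(s,t)=U_s\cap K_t\in\F$ for all separators $s<t$. If the intervals between consecutive separators are good, we can therefore join them from left to right, splitting at the separators, and $(a,b)$ is good.

\emph{Step 4: Intervals between consecutive separators.}
Let $s<t$ be consecutive separators with $t-s\geq2$, and let $H:=\des(Z_s)$. For this step only, rearrange $W(s,t)$ so that the sum of the positions of $H\cap W(s,t)$ is largest. Let $c$ be the last position with $s<c<t$ and
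\begin{equation}
\label{eq:center-left}
H\cap W(s,c)\subseteq\anc(Z_c).
\end{equation}
Such a position exists because $s+1$ qualifies. Then also
\begin{equation}
\label{eq:center-right}
W(c,t)\setminus H\subseteq\des(Z_c).
\end{equation}
Otherwise, apply Lemma~\ref{lem:exchange} to the positions $s\leq c$ with $I=X\setminus H$. Its element $y$ has a position $p$ with $c<p<t$. By the choice of $c$, it can be exchanged with an element of $H\cap W(s,p)$, which increases the sum.

Now consider the upset and the downset
\begin{align*}
U'&:=\big(H\setminus\anc[Z_c]\big)\cup\des(Z_c),\\
K'&:=\big(\anc(Z_t)\setminus(H\cup\des[Z_c])\big)\cup\anc(Z_c).
\end{align*}
Both have description size at most $4$. The set $U'$ contains $W(c,t)$ by~\eqref{eq:center-right}, and it has no element at a position $\leq c$ by~\eqref{eq:center-left}. The set $K'$ contains $W(s,c)$ by~\eqref{eq:gap} and~\eqref{eq:center-left}, and it has no element at a position $\geq c$ by~\eqref{eq:center-right}.

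The interval $(s,c)$ thus has the guards $U_s$ and $K'$, so it is left-anchored. The interval $(c,t)$ is right-anchored by $U'$ and the original set $K$. Indeed, (A1) holds because $d(t)$ is unchanged and $W(c,t)\subseteq W(a,t)$. Condition (A2) follows from ($*$), because every rearrangement of $W(c,t)\cup(Z_t\cap K)$ is a rearrangement of $W(a,t)\cup(Z_t\cap K)$ in the layering of Step~1.

Both intervals are shorter than $(a,b)$, so they are good by induction. Splitting $W(s,t)\in\F$ at $Z_c$ shows that $(s,t)$ is good.
\end{IEEEproof}

Since every profile is derivable, we can test all walks of a supply graph at once.

\begin{lemma}
\label{lem:profile}
Given $X$ and a supply graph $Q$, one can compute in time $(N+2)^{O(m)}|Q|^{O(1)}$ all pairs $(q,q')$ that are joined by a walk whose nonzero labels form the profile of a layering of $X$.
\end{lemma}

\begin{IEEEproof}
Let $A_j$ be the relation formed by the arcs with label $j$, and let $M(\emptyset)$ be the reflexive and transitive closure of $A_0$. For nonempty $W\in\F$, in order of increasing cardinality, compute
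\[
M(W):=\bigcup M(W_1)\,A_{|Z|}\,M(W_2).
\]
The union ranges over all splits of $W$ with $W_1,W_2\in\F$, and the product is composition of relations from left to right. By induction, $M(W)$ consists of the pairs joined by a walk whose nonzero labels form a word $w$ with $(W,w)$ derivable. By Lemma~\ref{lem:decomposition}, $M(X)$ is the answer. At most $|\F|^3$ splits are examined.
\end{IEEEproof}

\subsection{Exact Response Times}

We now add idle servers and early completion. The next theorem determines every state in which a job can leave the supply, which we need again in Section~\ref{sec:probabilistic}.

\begin{theorem}[Completion States]
\label{thm:reach}
Let $G$ be a discrete-time DAG job with $N:=\vol(G)$, and let $Q$ be a supply graph. In either execution model, all pairs $(q,q')$ such that some schedule of $G$ leads from $q$ to $q'$ can be computed in time $(N+1)^{O(m)}|Q|^{O(1)}$.
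\end{theorem}

\begin{IEEEproof}
Replace each subjob $v$ by a chain of $C(v)$ \emph{units}, and let all units of $u$ precede all units of $v$ whenever $u\prec v$. Call the resulting order $X$. Add to the nodes of $Q$ a bit that records whether the last arc had a positive label. We only consider walks that begin with bit $0$ and end with bit $1$.

A \emph{trace} is a sequence of steps that moves through $Q$. Each step consumes a set $Y$ of units. Every unit is consumed exactly once, and in a later step than all its ancestors. There are three types of steps:
\begin{itemize}
\item A \emph{busy step} follows an arc with label $|Y|$, possibly $0$.
\item An \emph{open step} has $Y\neq\emptyset$ and follows an arc with label greater than $|Y|$. All units consumed later must lie in $\des(Y)$.
\item A \emph{skip step} has $|Y|=1$ and stays at its node. It is allowed only in the early-completion model.
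\end{itemize}
We first show that traces and schedules connect the same pairs of nodes.

Given a trace, delete its skip steps and replace each unit by its subjob. The units of a step form an antichain, so they belong to distinct subjobs. The order of the steps gives (S1), and the condition on open steps gives (S2). The last slot is nonempty because the final bit is $1$. Moreover $e(v)\leq C(v)$, with equality if there are no skip steps.

Conversely, given a schedule, let each slot consume the next unit of each subjob that runs in it. Call the units consumed in this way \emph{used}. Before the first slot and after every slot, repeatedly skip an unused unit whose ancestors have all been consumed, until none is left. After each such round, every minimal unconsumed unit is used. Hence every unconsumed unused unit has an unconsumed used ancestor. This has three consequences.

First, all ancestors of a used unit are consumed before its slot. Otherwise one of its used ancestors would be unconsumed, contrary to (S1) and the order of the units within a subjob. Second, all units are consumed in the end. Third, a slot with an idle server is an open step: later used units descend from its set $Y$ by (S2), and each later unused unit descends from $Y$ or from a later used unit. All other slots are busy steps, so we obtain a trace.

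It remains to search for traces. In the early-completion model, add a loop with label $1$ at every node to represent skip steps; these loops do not change the bit. For any $W\subseteq X$, Lemma~\ref{lem:profile}, applied to the order induced on $W$, then gives the relation $B(W)$ of node pairs between which $W$ can be consumed without open steps.

After an open step with set $Y$, the unconsumed units are exactly $\des(Y)$. We therefore form a graph on the pairs $(U,q)$, where $U=X$ or $U=\des(Y)$ for some $|Y|\leq m$. It has an arc from $(U,q)$ to $(\des(Y),q_2)$ if $Y\subseteq U$ is a nonempty antichain and there is a node $q_1$ such that
\begin{itemize}
\item $(q,q_1)\in B(U\setminus\des[Y])$, and
\item an arc with label greater than $|Y|$ leads from $q_1$ to $q_2$.
\end{itemize}
Cutting a trace from $q$ to $q'$ after each open step gives a path from $(X,q)$ to some $(U,\bar q)$ with $(\bar q,q')\in B(U)$. Conversely, every such path gives a trace, because $U\setminus\des[Y]$, $Y$, and $\des(Y)$ partition the upset $U$ in an order that respects precedence. The graph has $(N+1)^{O(m)}|Q|$ nodes and is built with $(N+1)^{O(m)}$ applications of Lemma~\ref{lem:profile}.
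\end{IEEEproof}

\begin{theorem}[Exact Response Time]
\label{thm:exact}
Let $G$ be a discrete-time DAG job with $N:=\vol(G)$. In either execution model, the following holds.
\begin{enumerate}
\item $R^*(G,E)$ can be computed in time $(N+1)^{O(m)}P^{O(1)}$.
\item Let $\sbf$ and a backlog $b$ be given, and let $\bar t$ be the least positive integer with $\sbf(\bar t)\geq V_G(b)$. Consider the schedules that satisfy $\sigma_1+\dots+\sigma_t\geq\sbf(t)-b$ at each of their slots $t$. Their largest response time is at most $\bar t$ and can be computed in time $(N+1)^{O(m)}\bar t^{\,O(1)}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For the first part, Lemma~\ref{lem:horizon} bounds the response time by $(N+2)P$. We \emph{unroll} $Q(P,m(P-E))$ up to this time, i.e., we use nodes $(q,t)$ and let every arc increase $t$ by one. Then $R^*(G,E)$ is the largest $t$ such that a schedule leads from some $(q,0)$ to some $(q',t)$. Theorem~\ref{thm:reach} finds it.

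For the second part, a schedule with more than $\bar t$ slots would receive service at least $V_G(0)$ in its first $\bar t$ slots and positive service in its last slot. This contradicts Lemma~\ref{lem:horizon}. Apply Theorem~\ref{thm:reach} to the graph with start node $(0,0)$, nodes $(t,s)$ for $1\leq t\leq\bar t$ and $\max\{0,\sbf(t)-b\}\leq s\leq mt$, and arcs with label $\sigma$ from $(t,s)$ to $(t+1,s+\sigma)$.
\end{IEEEproof}

The second part uses the same information on the supply as~\eqref{eq:old-general}: at least $\sbf(t)$ service arrives in the first $t$ time units, and at most $b$ of it goes to earlier jobs. No smaller bound follows from this information.

\subsection{Continuous Time}

In continuous time, the supply and the running subjobs may change arbitrarily often, so rounding every piece could add an unbounded error. We first reduce the number of pieces and then round.

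\begin{theorem}[Approximation]
\label{thm:continuous}
Consider continuous time, early completion, rational inputs, and $0<\varepsilon<1$. Let
\[
\kappa:=\frac{\max\{P,\vol(G)\}}{\min\{E,\vol(G)\}}.
\]
In time $(2n\kappa/\varepsilon)^{O(m)}$ times a polynomial in the input length, one can compute $\hat R$ with
\[
R^*(G,E)\leq\hat R\leq(1+\varepsilon)\,R^*(G,(1-\varepsilon)E).
\]
For $E=P$, one can compute $\hat R$ with $R^*(G,P)\leq\hat R\leq(1+\varepsilon)R^*(G,P)$ within the same time bound with $\kappa=1$.
\end{theorem}

\begin{IEEEproof}
Let $\nu:=\floor{\vol(G)/E}+2$, $J:=n+2\nu+1$, and
\[
\eta:=\frac{\varepsilon\min\{E,\len(G)\}}{n+1},\qquad
\delta:=\frac{P}{\ceiling{(J+1)P/\eta}}.
\]
Then $\eta/(2J+2)\leq\delta\leq\eta/(J+1)$. Let $G'$ be the job with execution times $C'(v):=\delta\floor{(C(v)+\eta)/\delta}$, so that
\[
C(v)+J\delta\leq C'(v)\leq C(v)+\eta.
\]
Let $R'$ be the largest response time of an admissible schedule of $G'$ whose pieces have length $\delta$ and whose replenishments lie on the same grid. We output $\hat R:=R'+\delta$.

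To compute $R'$, take $\delta$ as the time unit, unroll $Q(P/\delta,\floor{m(P-E)/\delta})$ up to the horizon of Lemma~\ref{lem:horizon}, and apply Theorem~\ref{thm:reach}. Since $\len(G)\geq\vol(G)/n$, the numbers $J$, $P/\delta$, $\vol(G')/\delta$, and $\vol(G')/E$ are polynomial in $n\kappa/\varepsilon$. This gives the running time.

\emph{Safety.}
Take an admissible schedule of $G$ with response time $R>\delta$, and cut its pieces at the replenishments. Regard the lengths of the pieces as nonnegative variables. Require that the following quantities keep their values: each $e(v)$, the total length and the total loss in each of the at most $\nu$ periods, and the length of the last piece. These are at most $J$ linear equations, so a basic feasible solution has at most $J$ positive entries. Conditions (S1) and (S2) survive the deletion of pieces. We may thus assume that the schedule has at most $J$ pieces.

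Lay a grid of width $\delta$ through the replenishments, and discard the part of the schedule before its first grid point. Consider the cells that overlap the remainder in positive length. Fill the last cell with $(\delta,m,Z_p)$, where $Z_p$ is the set of the last piece. Fill every other cell with $(\delta,\sigma_i,Z_i)$, where $i$ maximizes $\sigma_i$ among the pieces that overlap the cell in positive length.

The chosen indices are nondecreasing, so (S1) and (S2) still hold. The loss does not grow in any cell. The running sets change only in cells that contain the end of a piece in their interior. There are at most $J$ such cells, so each $e(v)$ grows by at most $J\delta$. We obtain an admissible grid schedule of $G'$ with response time at least $R-\delta$. Hence $R\leq\hat R$.

\emph{Accuracy.}
Take a schedule that attains $R'$. For each $v$ with $e(v)>C(v)$, mark the first $e(v)-C(v)$ time units during which $v$ runs. The marked time has total length $\Delta\leq n\eta$. Cut it out and move the later parts to the left, keeping the replenishments in place. A final part of the last piece survives because all $C(v)$ are positive. The result is therefore a schedule of $G$.

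The part of this schedule in a given period comes from the same period and from the $\Delta$ time units after it. Its loss is thus at most
\[
m(P-E)+m\Delta\leq m\big(P-(1-\varepsilon)E\big).
\]
Consequently, $\hat R\leq R^*(G,(1-\varepsilon)E)+(n+1)\eta$. The claim follows because $(n+1)\eta\leq\varepsilon\len(G)$ and every worst-case response time is at least $\len(G)$.

If $E=P$, then every piece has $\sigma_i=m$, so cutting causes no loss and the budget need not be reduced. The period is irrelevant in this case, and we may set $P=E=\vol(G)$.
\end{IEEEproof}

\subsection{Comparison and Limits}
\label{sec:comparison}

Being exact, the value $R^*$ is at most every bound that is valid for the same schedules. The gain can be substantial. Let $E=P$ and $m\geq2$. Let $G$ consist of $m$ independent subjobs of integer length $\beta$, all of which precede $\beta+m+1$ independent subjobs of length one. Then
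\[
\len(G)=\beta+1,\qquad \vol(G)=(m+1)(\beta+1),
\]
and $\omega_j=j(\beta+1)$ for $j\leq m$. So $R_G(0)$ and every term of the multi-path bound~\eqref{eq:multipath} equal $2(\beta+1)$.

In every schedule, however, the long subjobs finish by time $\beta$, and by Graham's bound the short ones need at most $\beta/m+2$ further time units. The earlier bounds thus exceed $R^*$ by a factor of at least $2(\beta+1)/(\beta+\beta/m+2)$, which tends to $2m/(m+1)$. For small $\varepsilon$ and large $\beta$, Theorem~\ref{thm:continuous} improves on them as well.

The next theorem explains why we fix the number of servers.

\begin{theorem}[Hardness]
\label{thm:hardness}
If $m$ is part of the input, then deciding whether $R^*(G,E)\geq t$ in discrete time is NP-hard and W[2]-hard with parameter $m$. This holds in either execution model, even for unit execution times and $E=P=1$.
\end{theorem}

\begin{IEEEproof}
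Deciding whether a partial order $X$ of unit jobs can be scheduled in $\tau$ slots on $m$ machines is NP-hard~\cite{ullman} and W[2]-hard with parameter $m$~\cite{bf}. After removing trivial cases, we have $2\leq m\leq|X|$ and $\len(X)\leq\tau\leq|X|\leq m\tau$. Add isolated jobs until $|X|=m\tau$, which does not change the answer. Let $G$ be the disjoint union of $X$ and a chain $\Gamma$ of $\tau+1$ unit subjobs. If $X$ fits into $\tau$ slots, then running $X$ first and $\Gamma$ afterwards is a schedule with response time $2\tau+1$.

Conversely, consider a schedule with $a$ slots that have an idle server and $b$ other slots, where $a+b\geq2\tau+1$. Counting work gives $a+mb\leq(m+1)\tau+1$, and hence $b\leq\tau$. Applying (S2) backwards gives a chain with one subjob from each of the $a\geq\tau+1$ slots with an idle server. This chain must be $\Gamma$, so $a=\tau+1$ and $b=\tau$. The other $\tau$ slots run $m\tau$ subjobs outside $\Gamma$ and therefore schedule $X$.
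\end{IEEEproof}

\section{Reservation Analysis and Optimization}
\label{sec:probabilistic}

We return to the task model of Section~\ref{sec:misses}. Let $\bar R(G)$ be any upper bound on $R^*(G,E)$. A job with delay $x$ can miss its deadline only if $x+\bar R(G)>D$. The first job in a sequence of misses has delay $0$, and the others have delay at most $\rho$. By independence,
\begin{equation}
\label{eq:product}
\phi^*(k)\leq\mathbb{P}(\bar R(G)>D)\cdot\mathbb{P}(\bar R(G)+\rho>D)^{k-1}.
\end{equation}
We may take $\bar R=R^*$ in discrete time and $\bar R=\min\{\hat R,R_G(0)\}$ in continuous time. Since $R_G(0)+\rho\leq R_G(\rho m)$, the result never exceeds~\eqref{eq:old-probability}. It still charges the largest delay and the worst supply state to every later job. In discrete time, we can remove this pessimism too.

\subsection{Analysis of Reservation Systems}

Let $Q:=Q(P,m(P-E))$. The \emph{state} of a job is the pair $(x,q)$ of its delay $x\in\{0,\dots,\rho\}$ and the node of $Q$ at its start. Let $\Out_G(x,q)$ be the set of pairs $(f,\bar q)$ with $f>D$ such that a job with instance $G$ and state $(x,q)$ can leave $f$ time units after its release, with the supply at node $\bar q$. Let $\Next_G(x,q)$ be the union, over all these pairs, of the sets
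\[
\{(0,q')\mid q'\in Q\}\cup\{(x',\bar q)\mid 1\leq x'\leq f-T\}.
\]
For every state $z$, put $\Psi_0(z):=1$ and
\begin{equation}
\label{eq:recursion}
\Psi_k(z):=\sum_G p_G\max_{z'\in\Next_G(z)}\Psi_{k-1}(z'),
\end{equation}
where an empty maximum is $0$.

\begin{theorem}[Consecutive Deadline Misses]
\label{thm:probability}
Consider a discrete-time task as in Section~\ref{sec:misses} with $g$ instances of volume at most $N$. In either execution model,
\[
\phi^*(k)=\max_{q\in Q}\Psi_k(0,q).
\]
This value can be computed with $gk\,(N+1)^{O(m)}(P+D+\rho)^{O(1)}$ arithmetic operations.
\end{theorem}

\begin{IEEEproof}
We first show that $\Next_G(z)$ is exactly the set of states that the next job can have after a deadline miss. Suppose that the current job leaves with outcome $(f,\bar q)$. If the next job has been released before that time, it starts at node $\bar q$ with a delay between $1$ and $f-T$. Each such delay arises from a permitted release time. Otherwise its delay is $0$. Since $Q$ is strongly connected, the policy can postpone the release and reach any node in the meantime. None of these choices requires the instance of the next job.

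Now condition on the history up to the start of a job with state $z$, before its instance is revealed. The instance is $G$ with probability $p_G$. The job then either meets its deadline or is followed by a job with a state in $\Next_G(z)$. By induction on $k$, the probability of $k$ misses in a row is at most $\Psi_k(z)$. The policy that always realizes a maximizer in~\eqref{eq:recursion} attains this value. The first job has delay $0$, and so does every job whose predecessor met its deadline, since $D\leq T$. The first job can start at any node. This proves the formula.

To compute $\Out_G(x,q)$, unroll $Q$ up to the abortion time $\tau:=D+\rho-x$. The job can complete with outcome $(x+t,\bar q)$, where $t\leq\tau$, exactly if a schedule leads from $(q,0)$ to $(\bar q,t)$. To detect abortions, add for each $\bar q$ a node $\bar q^\dagger$, an arc from $(\bar q,\tau)$ to $\bar q^\dagger$, and a loop at $\bar q^\dagger$, both with label $1$. Any work that remains at time $\tau$ can be run sequentially on these arcs. Hence the job can be aborted at node $\bar q$ exactly if a schedule leads from $(q,0)$ to $\bar q^\dagger$, and the outcome is then $(D+\rho,\bar q)$. Theorem~\ref{thm:reach} decides all these questions. Finally, \eqref{eq:recursion} is evaluated $k$ times on $(\rho+1)|Q|$ states.
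\end{IEEEproof}

As in~\cite{ueter21}, a reservation system is \emph{stable} if $\phi^*(k)\to0$ for $k\to\infty$. The condition $\mathbb{P}(R_G(\rho m)>D)<1$ given there is sufficient. We obtain one that is also necessary. Let $\zeta:=(\rho+1)|Q|$ be the number of states. Call a state \emph{reachable} if it can be obtained from some $(0,q)$ by repeatedly passing from a state $z$ to a state in some $\Next_G(z)$.

\begin{cor}[Stability]
Under the assumptions of Theorem~\ref{thm:probability}, the reservation system is stable if and only if $\Psi_\zeta(z)<1$ for every reachable state $z$.
\end{cor}

\begin{IEEEproof}
The values $\Psi_k(z)$ are nonincreasing in $k$, so the sets $S_k:=\{z\mid\Psi_k(z)=1\}$ are nested. A state $z$ lies in $S_{k+1}$ exactly if every $\Next_G(z)$ meets $S_k$. Hence $S_k=S_\zeta$ for all $k\geq\zeta$. If a state in $S_\zeta$ is reachable, then the product of the probabilities $p_G$ along a path to it is a positive lower bound on all $\phi^*(k)$. Otherwise, $\Psi_\zeta\leq\gamma$ on all reachable states for some $\gamma<1$. The recursion~\eqref{eq:recursion} is monotone and positively homogeneous, so $\Psi_{j\zeta}\leq\gamma^j$ on these states.
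\end{IEEEproof}

\subsection{Optimization of Reservation Systems}

The design procedure of~\cite{ueter21} searches, for each number of servers, for the smallest budget that passes a sufficient test. With an exact test, the same search returns an optimal budget.

\begin{cor}[Optimal Budget]
Under the assumptions of Theorem~\ref{thm:probability}, let $m$, $P$, $k$, and a threshold $\theta$ be given. With $O(1+\log P)$ evaluations of $\phi^*(k)$, one can find the smallest $E\in\{1,\dots,P\}$ with $\phi^*(k)\leq\theta$, or determine that there is none.
\end{cor}

\begin{IEEEproof}
A supply that is admissible for some budget is admissible for every smaller budget. Hence $\phi^*(k)$ is nonincreasing in $E$, and binary search applies.
\end{IEEEproof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

For a fixed number of reservations in discrete time, the worst-case response time of a DAG job over all work-conserving preemptive schedules can be computed exactly in pseudo-polynomial time. For explicitly listed independent instances that are revealed when they start, this also yields the worst-case probability of consecutive deadline misses, a stability test, and the optimal budget. In continuous time, we obtained an approximation for the early-completion model and the bound~\eqref{eq:product}, but no exact algorithm. Natural next steps are to lower the constant in the exponent and to allow positive lower bounds on the execution times, which would interpolate between our two execution models.

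\end{document}
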